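\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\vg}{\mathbf{g}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}\newcommand{\vF}{\mathbf{F}}
\newcommand{\vG}{\mathbf{G}}\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vU}{\mathbf{U}}\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vone}{\mathbf{1}}\newcommand{\oX}{\overline{\vX}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\RR}{\mathbb{R}}
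\newcommand{\T}{\intercal}
\newcommand{\nK}[1]{\|#1\|_K}

\title{\LARGE \bf A Short Proof of Linear Convergence for\\ Compressed Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressed gradient tracking method (C-GT) of Liao, Li, Huang and Pu minimizes an average of strongly convex and smooth functions over a network at a linear rate, with general compressors and uncoordinated step-sizes. Its existing analyses balance five coupled error recursions. In this paper, we give a short, self-contained proof. The decision variables and the gradient trackers obey the same compressed consensus recursion, so one estimate in a weighted mean-square norm serves for both. Convergence then follows from a single scalar inequality. We recover the original theorem with its exact constants and rate, and the argument also covers a larger range of step-sizes.
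\end{abstract}

\section{Introduction}
Consider $n$ agents that communicate over a network in order to solve
\begin{equation}\label{problem}
\min_{\vx\in\RR^p}~f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
where $f_i$ is known to agent $i$ alone. In gradient tracking methods \cite{Xu2015,DiLorenzo2016,Nedic2017,Qu2018}, each agent descends along a running estimate of the average gradient, which gives linear convergence when the $f_i$ are strongly convex and smooth.

When bandwidth is scarce, an agent can transmit the compressed difference between a variable and a reference point \cite{Mishchenko2019,Koloskova2019,Liu2021}. Liao, Li, Huang and Pu \cite{Liao2022} combined this device with gradient tracking in the C-GT algorithm. Their main theorem gives an explicit linear rate under uncoordinated step-sizes, for compressors that need be neither unbiased nor contractive. The proof derives a recursion for each of five mean-square errors, with a parameter from Young's inequality in each. It then constructs a positive vector that bounds the spectral radius of the resulting $5\times5$ matrix.

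Systems of linear inequalities also underlie the results for directed graphs in \cite{Song2022,Liao2023}. An alternative is to add the five errors into a Lyapunov function with suitable weights. This was done in \cite{Zhao2022} for the related BEER algorithm with contractive compressors, and in \cite{Xu2023} for C-GT itself. Both works allow nonconvex objectives, but they keep all five errors and assume a common step-size, so they do not contain the theorem of \cite{Liao2022}.

We take the small-gain route instead. This classical tool \cite{Desoer1975} was applied to uncompressed gradient tracking by Nedi\'c, Olshevsky and Shi \cite{Nedic2017}, using exponentially weighted maximum norms. Its version for uncoordinated step-sizes \cite{Nedic2017b}, whose loop also passes through the norm of the tracker, is the closest precedent for our argument. Sums of squares along the trajectory were used for gradient tracking in \cite{Xu2015}, and the idea of studying compressed consensus separately from the optimization step appears in \cite{Koloskova2019}.

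The contributions of this paper are the following.
\begin{itemize}
\item We bound both the disagreement and the increments of a compressed consensus recursion by its input (Lemma~\ref{lem:consensus}). The compressor is analyzed only there, and the bound is used twice.
\item We deduce the main theorem of \cite{Liao2022} from one scalar inequality. There is no transition matrix, and there are no Lyapunov weights or Young parameters to choose. The only optimization results we quote are the textbook inequalities \eqref{eq:smooth}--\eqref{eq:EB}.
\item The same proof admits larger step-sizes. In particular, the consensus step-size need not depend on the condition number.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:alg} recall the assumptions and the algorithm. Section~\ref{sec:ca} states the lemmas and the main results, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

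\subsection{Notation}
Elements of $\RR^p$, including gradients, are written as rows. The $i$-th rows of $\vX,\vY\in\RR^{n\times p}$ are the decision variable $\vx_i$ and the tracker $\vy_i$ of agent $i$, and the $i$-th row of $\nabla\vF(\vX)$ is $\nabla f_i(\vx_i)$. With $\vone$ the all-ones column, set
\[
\vJ:=\tfrac1n\vone\vone^\T,\quad \oX:=\tfrac1n\vone^\T\vX,\quad \vZ_\perp:=(\vI-\vJ)\vZ .
\]
The increments of a sequence are $\Delta\vZ^k:=\vZ^{k+1}-\vZ^k$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm on $\RR^p$ and $\RR^{n\times p}$, and the spectral norm for $n\times n$ matrices acting on $\RR^{n\times p}$.

\section{Problem Formulation}\label{sec:pre}
The setting is that of \cite{Liao2022}.

\subsection{Preliminaries}
\begin{assumption}\label{as:net}
The weight matrix $\vW$ of the network is doubly stochastic, and $s:=1-\|\vW-\vJ\|>0$.
\end{assumption}

Symmetry of $\vW$ is not needed. The condition $s>0$ is also used in \cite{Liao2022}, whose bound \eqref{eq:oldeta} below admits no positive step-size without it. Let $\lambda:=\|\vI-\vW\|^2$. We take $n\ge2$, and treat the trivial case $n=1$ at the end of Appendix~\ref{pf:cor}. Applying $\vI-\vW$ to a unit vector orthogonal to $\vone$ shows that $s\le\sqrt\lambda$.

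\begin{assumption}\label{as:fun}
Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient.
\end{assumption}

Put $\mu:=\frac1n\sum_i\mu_i$, $L:=\max_iL_i$ and $\kappa:=L/\mu\ge1$. Then $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. It has a unique minimizer $\vx^*$, and for all $\vx,\vv\in\RR^p$ \cite[Sec.~2.1]{Nesterov2004},
\begin{align}
f(\vx+\vv)&\le f(\vx)+\langle\nabla f(\vx),\vv\rangle+\tfrac L2\|\vv\|^2,\label{eq:smooth}\\
\|\nabla f(\vx)\|^2&\ge2\mu\,(f(\vx)-f(\vx^*)),\label{eq:PL}\\
\|\nabla f(\vx)\|&\ge\mu\|\vx-\vx^*\|.\label{eq:EB}
\end{align}

\subsection{Compression Methods}
\begin{assumption}\label{as:comp}
There are $C\ge0$, $r>0$ and $\delta\in(0,1]$ such that the possibly random map $\cC$ satisfies, for all $\vx\in\RR^p$,
\begin{align}
\EE\|\cC(\vx)-\vx\|^2&\le C\|\vx\|^2,\label{eq:C}\\
\EE\|\cC(\vx)/r-\vx\|^2&\le(1-\delta)\|\vx\|^2.\label{eq:delta}
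\end{align}
\end{assumption}

Matrices are compressed row by row, with fresh randomness at each call. By conditioning on the argument and summing over the rows, \eqref{eq:C} and \eqref{eq:delta} extend to random matrices, with expectations on both sides.

\section{The Compressed Gradient Tracking Algorithm}\label{sec:alg}
Fix a consensus step-size $\gamma>0$. We say that a sequence $\vZ$ follows \emph{compressed consensus with input $\vU$} if, for $k\ge0$,
\begin{subequations}\label{eq:cc}
\begin{align}
\widehat\vZ^k&=\vH^k+\cC(\vZ^k-\vH^k),\label{eq:cc1}\\
\vH^{k+1}&=\vH^k+\alpha(\widehat\vZ^k-\vH^k),\label{eq:cc2}\\
\vZ^{k+1}&=\vZ^k-\gamma(\vI-\vW)\widehat\vZ^k+\vU^k.\label{eq:cc3}
\end{align}
\end{subequations}
Let $\vD:=\mathrm{diag}(\eta_1,\dots,\eta_n)$ collect the agents' step-sizes, which are nonnegative and not all zero. C-GT \cite[Algorithm~1]{Liao2022} consists of two copies of \eqref{eq:cc}:\footnote{The implementation in \cite{Liao2022} also stores $\vW\vH^k$, so that only compressed differences are transmitted. This does not change the iterates.}
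\begin{align}
\vZ&=\vX, & \vU^k&=-\vD\vY^k;\label{eq:X}\\
\vZ&=\vY, & \vU^k&=\nabla\vF(\vX^{k+1})-\nabla\vF(\vX^k).\label{eq:Y}
\end{align}
The copies have their own reference points $\vH_x,\vH_y$ and scaling parameters $\alpha_x,\alpha_y$. As in the main theorem of \cite{Liao2022}, we set $\alpha_x=\alpha_y=1/r$. The initial values $\vX^0,\vH_x^0,\vH_y^0$ are arbitrary, and $\vY^0=\nabla\vF(\vX^0)$. By induction, \eqref{eq:C} and the Lipschitz continuity of the gradients give every iterate a finite second moment.

Since $\vone^\T(\vI-\vW)=0$, averaging \eqref{eq:cc3} over the agents yields
\begin{equation}\label{eq:avg}
\oX^{k+1}=\oX^k-\frac1n\sum_{i=1}^n\eta_i\vy_i^k,\qquad \vJ\vY^k=\vJ\nabla\vF(\vX^k).
\end{equation}

\section{Convergence Analysis}\label{sec:ca}
The quantities to be bounded are the optimization error $\Omega_o^k:=\EE\|\oX^k-\vx^*\|^2$ and the consensus error $\Omega_c^k:=\EE\|\vX_\perp^k\|^2$. Let $\bar\eta:=\frac1n\sum_i\eta_i$ and $\hat\eta:=\max_i\eta_i$, and let $M>0$ satisfy $\bar\eta\ge M\hat\eta$, so that $M\le1$. In the three lemmas below, Assumptions~\ref{as:net}--\ref{as:comp} hold and
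\begin{align}
\gamma&\le1, & \gamma\lambda\sqrt C&\le\frac{\delta s}{24},\label{eq:gamma}\\
\hat\eta&\le\frac{\sqrt M s^2}{70\sqrt\lambda}\,\frac\gamma L, & \bar\eta\mu&\le\frac\delta2.\label{eq:eta}
\end{align}
In particular, $\bar\eta\mu\le\bar\eta L\le\gamma s\le1$.

We build the target rate into the norm. For a sequence $\vZ$ of square-integrable random matrices and $K\ge0$, define
\[
\nK{\vZ}:=\Big(\sum_{k=0}^Kq^{-2k}\,\EE\|\vZ^k\|^2\Big)^{1/2},\quad q:=\sqrt{1-\tfrac12\bar\eta\mu}.
\]
This is a finite weighted $L^2$ norm of $(\vZ^0,\dots,\vZ^K)$, so it obeys the triangle inequality however the sequences are correlated. We write
\[
a_K\preceq b_K\quad\text{if}\quad a_K\le b_K+c\ \text{ for all }K,
\]
where $c<\infty$ may depend on the parameters and the initial values, but not on $K$. Only additive constants are hidden.

The first lemma concerns a perturbed contraction.

\begin{lemma}\label{lem:contr}
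Let $\beta\in[\bar\eta\mu,1]$. If square-integrable sequences $\vA,\vB$ satisfy $\EE\|\vA^{k+1}-\vB^k\|^2\le(1-\beta)^2\,\EE\|\vA^k\|^2$ for all $k$, then $\nK{\vA}\preceq\frac2\beta\nK{\vB}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:contr}.
\end{IEEEproof}

The key lemma controls compressed consensus by its input alone. The input may depend on the iterates in any way.

\begin{lemma}\label{lem:consensus}
If $\vZ$ follows \eqref{eq:cc} with $\alpha=1/r$ and a square-integrable input $\vU$, then
\[
\nK{\vZ_\perp}\preceq\frac4{\gamma s}\nK{\vU},\qquad
\nK{\Delta\vZ}\preceq\frac{6\sqrt\lambda}s\nK{\vU}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:consensus}.
\end{IEEEproof}

The last lemma treats the average iterate as inexact gradient descent. Let $\vG^k:=\vone\nabla f(\oX^k)$, the matrix that $\vY^k$ is meant to track.

\begin{lemma}\label{lem:descent}
The iterates of C-GT satisfy
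\[
\nK{\vG}\preceq\sqrt{2/M}\,\nK{\vY-\vG}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf:descent}.
\end{IEEEproof}

\subsection{Main Results}
Two applications of Lemma~\ref{lem:consensus} bound $\nK{\vY-\vG}$ by a small multiple of $\nK{\vY}$. Lemma~\ref{lem:descent} bounds $\nK{\vY}$ by a multiple of $\nK{\vY-\vG}$. Together they force $\nK{\vY}$ to stay bounded, which gives the following result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:net}--\ref{as:comp} hold, let $\alpha_x=\alpha_y=1/r$ and $\bar\eta\ge M\hat\eta>0$, and let the step-sizes satisfy \eqref{eq:gamma} and \eqref{eq:eta}. Then
\begin{equation}\label{eq:main}
\sum_{k=0}^\infty\frac{\Omega_o^k+\Omega_c^k}{(1-\frac12\bar\eta\mu)^k}<\infty.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:thm}.
\end{IEEEproof}

The main theorem of Liao, Li, Huang and Pu is a special case.

\begin{corollary}[{\cite[Theorem~1]{Liao2022}}]\label{cor}
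Let Assumptions~\ref{as:net}--\ref{as:comp} hold, let $\alpha_x=\alpha_y=1/r$ and $\bar\eta\ge M\hat\eta>0$, and let
\begin{align}
\gamma&\le\min\Big\{1,\frac\delta{m(2-\delta)}\Big\},\label{eq:oldgamma}\\
\hat\eta&\le\frac{s^2}{\sqrt{12\big[\big(\frac{24\kappa^2}{M^2}+1\big)(4s^2+36\lambda)+2s^2\big]}}\,\frac\gamma L,\label{eq:oldeta}
\end{align}
where
\begin{multline*}
m=\frac6\delta\Big[\Big(\frac{72\kappa^2}{M^2}+\lambda+3\Big)\Big(\frac{432C\lambda^2}{s^4}+\frac{48C\lambda}{s^2}\Big)\\
+(3\lambda+6)\frac{12C\lambda}{s^2}+4C\lambda\Big]+\frac M{2\kappa}.
\end{multline*}
Then $\Omega_o^k$ and $\Omega_c^k$ are both $\cO((1-\frac12M\hat\eta\mu)^k)$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{pf:cor}.
\end{IEEEproof}

\begin{remark}
Take equal step-sizes, $M=1$, and the largest $\gamma$ and $\hat\eta$ allowed by Theorem~\ref{thm}. Since $\lambda\le4$, the time constant of the rate is
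\[
\frac2{\bar\eta\mu}=\cO\Big(\frac\kappa{s^2}+\frac{\kappa\sqrt C}{\delta s^3}+\frac1\delta\Big).
\]
For a fixed network and a fixed compressor with $C>0$, conditions \eqref{eq:oldgamma} and \eqref{eq:oldeta} give at best order $\kappa^4$. Linear dependence on $\kappa$ is not new in itself: the order $\kappa/(\delta s^3)$ was obtained for BEER with contractive compressors in \cite{Zhao2022}.
\end{remark}

\begin{remark}
As observed in \cite{Liao2022}, convexity turns \eqref{eq:delta} into $\EE\|\alpha\,\cC(\vx)-\vx\|^2\le(1-\alpha r\delta)\|\vx\|^2$ for $0<\alpha\le1/r$. Theorem~\ref{thm} and its proof therefore hold for all $\alpha_x,\alpha_y\in(0,1/r]$, with $r\delta\min\{\alpha_x,\alpha_y\}$ in place of $\delta$.
\end{remark}

\section{Conclusions}\label{sec:con}
C-GT is a feedback loop made of two copies of compressed consensus and one inexact gradient step. Bounding each part in one weighted mean-square norm and multiplying the bounds proves the linear convergence theorem of \cite{Liao2022}, under weaker step-size conditions. Lemma~\ref{lem:consensus} allows an arbitrary input, so it may also shorten the analysis of other methods built on \eqref{eq:cc}.

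\appendix

\subsection{Proof of Lemma~\ref{lem:contr}}\label{pf:contr}
Let $\vA^+:=(\vA^{k+1})_{k\ge0}$. Shifting the summation index gives $q^2\nK{\vA}^2\le\EE\|\vA^0\|^2+\nK{\vA^+}^2$. Hence, by the triangle inequality,
\[
q\nK{\vA}\preceq\nK{\vA^+}\le(1-\beta)\nK{\vA}+\nK{\vB}.
\]
The claim follows because $q\ge q^2\ge1-\beta/2$.

\subsection{Proof of Lemma~\ref{lem:consensus}}\label{pf:consensus}
We count the compression error as part of the input by setting $\vV^k:=\vU^k+\gamma(\vI-\vW)(\vZ^k-\widehat\vZ^k)$. Then \eqref{eq:cc3} reads
\begin{equation}\label{eq:exact}
\Delta\vZ^k=\vV^k-\gamma(\vI-\vW)\vZ_\perp^k .
\end{equation}
Thus $\vZ_\perp^{k+1}-\vV_\perp^k=[(1-\gamma)\vI+\gamma(\vW-\vJ)]\vZ_\perp^k$, and the matrix in brackets has norm at most $1-\gamma s$. Lemma~\ref{lem:contr} with $\beta=\gamma s$, followed by \eqref{eq:exact} and $s\le\sqrt\lambda$, gives
\begin{equation}\label{eq:V}
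\nK{\vZ_\perp}\preceq\frac2{\gamma s}\nK{\vV},\quad
\nK{\Delta\vZ}\preceq\frac{3\sqrt\lambda}s\nK{\vV}.
\end{equation}

It remains to show that $\nK{\vV}\preceq2\nK{\vU}$. By \eqref{eq:cc1} and \eqref{eq:cc2},
\[
(\vZ^{k+1}-\vH^{k+1})-\Delta\vZ^k=(\vZ^k-\vH^k)-\tfrac1r\cC(\vZ^k-\vH^k).
\]
In view of \eqref{eq:delta} and $1-\delta\le(1-\delta/2)^2$, Lemma~\ref{lem:contr} with $\beta=\delta/2$ gives $\nK{\vZ-\vH}\preceq\frac4\delta\nK{\Delta\vZ}$. Using \eqref{eq:C} and then \eqref{eq:V}, we get
\begin{align*}
\nK{\vV}&\le\nK{\vU}+\gamma\sqrt{\lambda C}\,\nK{\vZ-\vH}\\
&\preceq\nK{\vU}+\frac{12\gamma\lambda\sqrt C}{\delta s}\nK{\vV}.
\end{align*}
The last coefficient is at most $\frac12$ by \eqref{eq:gamma}, as required.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{pf:descent}
Write $\vg^k:=\nabla f(\oX^k)$ and $\phi^k:=f(\oX^k)-f(\vx^*)\ge0$. By \eqref{eq:avg}, $\oX^{k+1}=\oX^k-\bar\eta\vv^k$, where $\vv^k:=\sum_i\frac{\eta_i}{n\bar\eta}\vy_i^k$ is a convex combination with weights at most $\frac1{nM}$. Jensen's inequality gives $\|\vv^k-\vg^k\|^2\le\frac1{nM}\|\vY^k-\vG^k\|^2$.

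We now make the usual inexact descent estimate (cf.\ \cite{Li2021}). By \eqref{eq:smooth} with $\bar\eta L\le1$, and then \eqref{eq:PL},
\begin{align*}
\phi^{k+1}&\le\phi^k-\bar\eta\langle\vg^k,\vv^k\rangle+\tfrac{\bar\eta}2\|\vv^k\|^2\\
&=\phi^k-\tfrac{\bar\eta}2\|\vg^k\|^2+\tfrac{\bar\eta}2\|\vv^k-\vg^k\|^2\\
&\le q^2\phi^k-\tfrac{\bar\eta}4\|\vg^k\|^2+\tfrac{\bar\eta}{2nM}\|\vY^k-\vG^k\|^2.
\end{align*}
Multiply by $q^{-2k}$, sum over $0\le k\le K$ and take expectations. The $\phi$ terms telescope and $\|\vG^k\|^2=n\|\vg^k\|^2$, so
\[
\nK{\vG}^2\le\frac2M\nK{\vY-\vG}^2+\frac{4n\phi^0}{\bar\eta}.
\]
Taking square roots proves the lemma.

\subsection{Proof of Theorem~\ref{thm}}\label{pf:thm}
The inputs in \eqref{eq:X} and \eqref{eq:Y} have norms at most $\hat\eta\nK{\vY}$ and $L\nK{\Delta\vX}$. Lemma~\ref{lem:consensus}, applied to $\vX$ and to $\vY$, gives
\begin{align}
\nK{\vX_\perp}&\preceq\frac{4\hat\eta}{\gamma s}\nK{\vY},\label{eq:Xperp}\\
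\nK{\vY_\perp}&\preceq\frac{4L}{\gamma s}\nK{\Delta\vX}\preceq\frac{24\sqrt\lambda L\hat\eta}{\gamma s^2}\nK{\vY}.\nonumber
\end{align}
By \eqref{eq:avg}, $\vY^k-\vG^k=\vY_\perp^k+\vJ[\nabla\vF(\vX^k)-\nabla\vF(\vJ\vX^k)]$. Using $s\le\sqrt\lambda$ and \eqref{eq:eta}, we obtain
\begin{align}
\nK{\vY-\vG}&\le\nK{\vY_\perp}+L\nK{\vX_\perp}\nonumber\\
&\preceq\frac{28\sqrt\lambda L\hat\eta}{\gamma s^2}\nK{\vY}\le\frac{2\sqrt M}5\nK{\vY}.\label{eq:track}
\end{align}
Lemma~\ref{lem:descent} and $M\le1$ now close the loop:
\[
\nK{\vY}\preceq\Big(1+\sqrt{\tfrac2M}\Big)\nK{\vY-\vG}\preceq\frac{2(1+\sqrt2)}5\nK{\vY}.
\]
Since $2(1+\sqrt2)<5$ and each $\nK{\vY}$ is finite, $\nK{\vY}$ is bounded in $K$. So are $\nK{\vX_\perp}$ and $\nK{\vG}$, by \eqref{eq:Xperp} and \eqref{eq:track}. Finally, $n\mu^2\Omega_o^k\le\EE\|\vG^k\|^2$ by \eqref{eq:EB}, and \eqref{eq:main} follows.

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
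Because $\bar\eta\ge M\hat\eta$, it suffices to check \eqref{eq:gamma} and \eqref{eq:eta}. Recall that $M,s\le1\le\kappa$ and $s\le\sqrt\lambda$. Condition \eqref{eq:oldgamma} gives $\gamma\le1$ and $m\gamma\le\delta$. Dropping terms from $m$ gives $m\ge432^2C\lambda^2/(\delta s^2)$ and $m\ge M/(2\kappa)$. Therefore
\[
\gamma^2\lambda^2C\le\gamma\lambda^2C\le(\delta s/432)^2,
\]
which implies \eqref{eq:gamma}. Since $12\cdot24\cdot36>100^2$, condition \eqref{eq:oldeta} gives
\[
\hat\eta L\le\frac{Ms^2\gamma}{100\kappa\sqrt\lambda}\le\frac{M\gamma}{100\kappa}\le\frac{m\gamma}{50}\le\frac\delta{50}.
\]
As $M\le\sqrt M$ and $\bar\eta\mu\le\hat\eta L$, both parts of \eqref{eq:eta} follow.

If $n=1$, then $\Omega_c^k=0$ and $\vY=\vG$. The proof of Lemma~\ref{lem:descent} needs no step-size condition other than $\bar\eta L\le1$, which \eqref{eq:oldeta} guarantees. Hence $\nK{\vG}$ is bounded, and \eqref{eq:EB} gives the rate.

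\end{document}
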